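# The Optimal Tolerance of Statistical Queries for Convex Optimization with Bounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an expected bounded convex loss over a convex body in $\mathbb R^d$ when the data distribution is accessible only through statistical queries. Feldman, Guzmán and Vempala showed that tolerance $\Omega(\epsilon/d)$ suffices for accuracy $\epsilon$ and that tolerance $\widetilde O(\epsilon/\sqrt d)$ is necessary, and they left the gap as an open problem. We close it up to a factor $d^{o(1)}$. For every $\gamma>0$ and every $\epsilon\le 1/\mathrm{polylog}(d)$, tolerance $\epsilon/d^{1-\gamma}$ forces $\exp(d^{\Omega(1)})$ queries, even when the body and the losses are known and computation is unlimited. More generally, for bodies of asymmetry at most $s$, we prove matching upper and lower bounds at $\max\{\epsilon/d,\ \epsilon^{3/2}/\sqrt{sd}\}$. For symmetric bodies this improves on $\epsilon/d$ whenever $\epsilon\gg 1/d$.

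## 1 Introduction

In stochastic convex optimization with statistical queries, a learner sees a distribution only through perturbed expectations. An instance consists of a convex body $K\subset\mathbb R^d$, a set $\mathcal W$ of examples, and a loss $f:K\times\mathcal W\to[0,1]$ that is convex in its first argument. For an unknown distribution $D$ on $\mathcal W$, the learner seeks $\hat x\in K$ with
$$F_D(\hat x)-\inf_{x\in K}F_D(x)\le\epsilon,\qquad F_D(x)=\mathbb E_{w\sim D}f(x,w).\tag{1}$$
It may submit functions $\phi:\mathcal W\to[-1,1]$. An adversary answers each with a number within $\tau$ of $\mathbb E_D\phi$. The basic question is how large the tolerance $\tau$ can be when the number of queries is polynomial.

Feldman, Guzmán and Vempala (2017) gave two algorithms with tolerance $\Omega(\epsilon/d)$, one based on random walks and one on the center-of-gravity method. For linear losses they showed that $\epsilon/\sqrt d$ is the right tolerance up to logarithmic factors. In Section 1.4 of the full version they write: "Closing the gap between the tolerance of $\epsilon/\sqrt d$ in the lower bound (already for the linear case) and the tolerance of $\epsilon/d$ in the upper bound is an interesting open problem."

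We show that the upper bound has the correct exponent, and that the extra factor $\sqrt d$ is governed by the asymmetry of $K$ and by the accuracy. Let
$$\tau^\star=\frac{\epsilon}{\sqrt{d\,\min\{d,\ s/\epsilon\}}}=\max\Big\{\frac{\epsilon}{d},\ \frac{\epsilon^{3/2}}{\sqrt{sd}}\Big\},$$
where $s\in[1,d]$ bounds the Minkowski asymmetry of $K$. Our contributions are the following.

1. For general bodies, tolerance $\epsilon/d^{1-\gamma}$ requires $\exp(d^{\Omega(1)})$ queries, for each fixed $\gamma>0$ and all $\epsilon\le1/\mathrm{polylog}(d)$. In particular, no guarantee of the form $\mathrm{poly}(\epsilon)/d^{1-\gamma}$ is possible.
2. For bodies of asymmetry at most $s$, we give an algorithm with tolerance $\Omega(\tau^\star)$ and $O(d^2\log(1/\epsilon))$ queries.
3. The lower bound extends to every $s$. Thus $\tau^\star$ is optimal up to a factor $d^\gamma$ in the same range of $\epsilon$.

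## 2 Related Work

Statistical queries were introduced by Kearns (1998) and extended to general problems over distributions by Feldman, Grigorescu, Reyzin, Vempala and Xiao (2017). Feldman, Guzmán and Vempala (2017) obtained nearly tight bounds for mean estimation in $\ell_q$ norms and applied them to convex optimization. Li et al. (2019) treated mean estimation in symmetric norms and Schatten norms. Mean estimation in a norm is always possible at tolerance $\Omega(\epsilon/\sqrt d)$ by John's theorem, so lower bounds of that kind cannot narrow the gap.

A weaker oracle returns only perturbed values of $F_D$. Belloni et al. (2015) and Feldman, Guzmán and Vempala (2017) showed that error $\Omega(\epsilon/d)$ can be tolerated in that model. Risteski and Li (2016) found the threshold $\widetilde\Theta(\max\{\epsilon/d,\epsilon^2/\sqrt d\})$ for Lipschitz functions on well-rounded bodies. Lower bounds for value oracles do not transfer to statistical queries, which can inspect the individual losses in arbitrary ways.

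### 2.1 Comparison to earlier techniques

1. **Cutting planes.** Our algorithm follows the center-of-gravity scheme of Feldman, Guzmán and Vempala (2017) and uses their Euclidean mean estimator. We replace their inertial ellipsoid by an optimal design, as is done for misspecified linear models (Lattimore et al., 2020), and we shift each cut.
2. **Error control.** Working in a shrunk copy of the body is a standard device (Flaxman et al., 2005). Cheng et al. (2026) use it in linear bandits to bound the local-norm distance that multiplies an adversarial error, and it has the same role here. Our shift dominates that distance by an affine function, which is related to the self-bounding argument of Lee et al. (2020).
3. **Hard instances.** Our examples are tuples of pointers into hidden tables, as in planted constraint satisfaction (Feldman, Perkins and Vempala, 2018) and pattern matrices (Sherstov, 2011). We also use parity constraints on a graph (Tseitin, 1968) and the cancellation of low-degree biases by mixing (Alon et al., 2003). The new ingredient is the multilevel construction of Sections 6.2 and 6.3.

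## 3 Preliminaries

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$. For a set $T$ of positions in a bit string $\omega$, the corresponding character is $\chi_T(\omega)=(-1)^{\sum_{t\in T}\omega_t}$. For a polynomial $q=\sum_T\hat q(T)\chi_T$ we put $\|q\|_{\mathrm A}=\sum_T|\hat q(T)|$. The $L^p$ norm of a random variable is $\|\cdot\|_p$.

### 3.2 Problem setting

**Definition 1.** Given a query $\phi:\mathcal W\to[-1,1]$, the oracle $\mathrm{STAT}(\tau)$ for $D$ returns an arbitrary number within $\tau$ of $\mathbb E_D\phi$.

**Definition 2.** A convex body $K$ has *asymmetry at most $s$* if some point $c$ satisfies $c-(x-c)/s\in K$ for all $x\in K$.

Centrally symmetric bodies have asymmetry $1$, and every body has asymmetry at most $d$ (Lemma 3).

The learner knows $K$ and $f$ and may be adaptive and randomized. We count queries and do not restrict computation. We assume a measurable choice of subgradients $\nabla f(x,w)$ at interior points of $K$. All results concern the fixed-tolerance oracle of Definition 1.

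## 4 Main Results

### 4.1 Cutting planes with shifted cuts

Translate $K$ so that $c=0$ in Definition 2. Then $0$ is an interior point of $K$. Let $C_0\ge1$ be the absolute constant of Lemma 5 below.

**Algorithm 1.** Set $\delta=\epsilon/8$, $M=\min\{d,(s+1)/\delta\}$, $\tau=\delta/(C_0\sqrt{dM})$ and $K_1=(1-\delta)K$. For $t=1,\dots,\lceil3d\ln(1/\delta)\rceil$:

1. Let $x_t$ be the centroid of $K_t$, and query $f(x_t,\cdot)$.
2. Let $\mathcal G_t=\{g: -M\le g^\top(y-x_t)\le1\text{ for all }y\in K_t\}$. Choose a distribution $\pi_t$ on $\mathcal G_t$ such that $\Sigma_t=\mathbb E_{\pi_t}gg^\top$ satisfies $\|g\|^2_{\Sigma_t^{-1}}\le d$ on $\mathcal G_t$.
3. Estimate the mean of $(d\Sigma_t)^{-1/2}\nabla f(x_t,w)$ by Lemma 5. Multiply the estimate by $(d\Sigma_t)^{1/2}$ to obtain $\hat g_t$.
4. Let $\tilde g_t=\hat g_t+\delta\,\mathbb E_{\pi_t}g$. If $\tilde g_t=0$, leave the loop. Otherwise set $K_{t+1}=\{y\in K_t:\tilde g_t^\top(y-x_t)\le0\}$.

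Return the point $x_t$ with the smallest answer in step 1.

**Theorem 1.** Let $K\subset\mathbb R^d$ have asymmetry at most $s$, and let $0<\epsilon\le1/2$. For every loss $f$ and distribution $D$, Algorithm 1 achieves (1) with $O(d^2\log(1/\epsilon))$ queries of tolerance $\tau\ge\tau^\star/(32C_0)$.

**Theorem 2.** For every $\gamma\in(0,1)$ there are $c,C,d_0>0$ with the following property. Let $d\ge d_0$, $1\le s\le d$ and $0<\epsilon\le(\ln d)^{-C}$. Then there exist a polytope $K\subset\mathbb R^d$ of asymmetry at most $s$, a finite set $\mathcal W$, and a convex loss $f:K\times\mathcal W\to[0,1]$ such that the following holds. For every randomized algorithm making at most $\exp(d^c)$ queries, there are a distribution $D$ and a $\mathrm{STAT}(d^\gamma\tau^\star)$ oracle for $D$ under which (1) holds with probability at most $\exp(-d^c)$.

For $s=d$ we have $\tau^\star=\epsilon/d$, which gives the first contribution. Every loss in the hard instance is a hinge function or an affine function.

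### 4.2 Analysis

An error in the gradient estimate is multiplied by the local distance $\|y-x_t\|_{\Sigma_t}$ to the comparator $y$. This distance can be as large as $M$. However, the constraint defining $\mathcal G_t$ is much tighter on one side, so the distance is also at most $\sqrt M$ times an affine function of $y$. Step 4 absorbs this affine function into the cut and leaves an error of $O(\tau\sqrt{dM})$.

For the lower bound, the decision variable is a nonnegative function $h$ on the examples, taken from a $d$-dimensional space. The objective is
$$\mathbb E_D(1-h)_++\mathbb E_{\rm unif}h,$$
which is at least $1$ when $D$ is uniform. We need a distribution $D$ that looks uniform to the queries, and a function $h$ that is at most $1$ on the support of $D$ and has a larger mean under $D$.

It is easy to raise the mean of $h$ unnoticed: give $h$ rare spikes of height $R^m$ and double their probability. But the hinge does not reward spikes. We therefore cancel each spike by $R$ negative spikes of height $R^{m-1}$, which occur together under $D$. Each negative spike belongs to a term whose mean is the same under both distributions. The surplus thus moves to the positive spikes of those terms, which are lower by a factor of about $R$. After $m$ steps it reaches a bounded function.

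Two requirements shape the construction. First, $h$ must be nonnegative everywhere, so a term may be negative only after it has tested that a higher spike covers it. Second, these tests must be invisible to the queries.

## 5 Proof of the Upper Bound

### 5.1 Known tools

**Lemma 3** (Grünbaum, 1960; see also Schneider, 2014). Let $x$ be the centroid of a convex body $G\subset\mathbb R^d$. Then $x-(y-x)/d\in G$ for all $y\in G$. Every halfspace with $x$ on its boundary contains at most a $1-1/e$ fraction of the volume of $G$.

**Lemma 4** (Kiefer and Wolfowitz, 1960). Every compact set $\mathcal G$ spanning $\mathbb R^d$ carries a distribution $\pi$ such that $\Sigma=\mathbb E_\pi gg^\top$ is invertible and $\|g\|^2_{\Sigma^{-1}}\le d$ on $\mathcal G$.

**Lemma 5** (Feldman, Guzmán and Vempala, 2017). There is an absolute constant $C_0$ such that the mean of a random vector in the Euclidean unit ball of $\mathbb R^d$ can be estimated to Euclidean error $C_0\tau$ with $2d$ queries to $\mathrm{STAT}(\tau)$.

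### 5.2 A useful lemma

**Lemma 6.** In every round, all $y\in K_t$ satisfy $F_D(y)\ge F_D(x_t)+\tilde g_t^\top(y-x_t)-2\delta$.

*Proof.* The set $\mathcal G_t$ is compact and has $0$ in its interior, so Lemma 4 applies.

We first check that each subgradient $g=\nabla f(x_t,w)$ lies in $\mathcal G_t$. Since $f$ takes values in $[0,1]$, we have $g^\top(y-x_t)\le1$ for all $y\in K$. By Lemma 3, this gives $g^\top(x_t-y)\le d$ on $K_t$. Next, $x_t+\delta K\subseteq K$, so $g^\top z\le1/\delta$ for all $z\in K$. Taking $z=x_t$ and $z=-y/s$ gives $g^\top(x_t-y)\le(s+1)/\delta$. Hence $g\in\mathcal G_t$.

Let $\bar g=\mathbb E_D\nabla f(x_t,w)$. Lemma 5 now yields $\|\hat g_t-\bar g\|_{\Sigma_t^{-1}}\le C_0\tau\sqrt d=\delta/\sqrt M$.

Fix $y\in K_t$ and let $X=g^\top(x_t-y)$ with $g\sim\pi_t$. Since $-1\le X\le M$ and $M\ge1$, we have $X^2\le M(2+X)$ and $2+X\ge1$. Therefore
$$|(\hat g_t-\bar g)^\top(y-x_t)|\le\frac{\delta}{\sqrt M}\sqrt{\mathbb EX^2}\le\delta(2+\mathbb EX)=2\delta-\delta\,(\mathbb E_{\pi_t}g)^\top(y-x_t).$$
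Combining this with $F_D(y)\ge F_D(x_t)+\bar g^\top(y-x_t)$ proves the claim. ∎

### 5.3 Proof of Theorem 1

Fix $x^*\in K$ and let $K^*=(1-2\delta)x^*+\delta K\subseteq K_1$. Convexity gives $F_D\le F_D(x^*)+2\delta$ on $K^*$, and $K^*$ has volume $\delta^d\,\mathrm{vol}(K)$.

By Lemma 3, either the loop ends with $\tilde g_t=0$, or the final body has smaller volume than $K^*$. In both cases there are a round $t$ and a point $y\in K^*\cap K_t$ with $\tilde g_t^\top(y-x_t)\ge0$. Lemma 6 gives $F_D(x_t)\le F_D(x^*)+4\delta$. The final selection loses at most $2\tau\le2\delta$, so (1) holds.

Each round uses $2d+1$ queries. The bound on $\tau$ follows from $M\le16\min\{d,s/\epsilon\}$. ∎

## 6 Lower Bound

### 6.1 Parameters and patterns

Fix integers $r\ge4$ and $0\le m\le4r-12$. Let $R=2^\rho$, where the integer $\rho$ is sufficiently large in terms of $r$. Let $k=8r$, and let $H=2^\kappa$ be the least power of two with $H\ge r(k+1)$. Set
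$$n=4rH\rho,\qquad\lambda=\lceil(2k+2)\log_2n\rceil,\qquad\eta=2^{-8r\lambda},\qquad L_i=(i+4)\rho+(m+1+i)\lambda .$$
For a constant $C_r$ and all $0\le i\le m$,
$$H>2k+2,\quad \frac1\eta\le\rho^{C_r}\le R^{1/4},\quad 2^{L_i}\le R^{i+5},\quad HL_i+2\le n,\quad 2^\lambda\ge2(5n)^k\ge16n.\tag{2}$$

A *site* is a triple $\ell=(i,j,a)$ with *level* $i\in\{0,\dots,m\}$, $j\in[n]$ and $a\in\{0,1\}^\rho$. A *pattern* $\omega$ assigns to each site of level $i$ an $H\times L_i$ array $\omega_\ell$ over $\mathbb F_2$. A pattern has at most $R^{9/8}$ bits in total. Let $U$ be the uniform distribution on patterns.

The *secret* $y_\ell\in\mathbb F_2^{L_i}$ is the vector of column sums of $\omega_\ell$. We divide it into three parts:

- a *body* $\beta$ of $3\rho+2$ coordinates;
- a *header* $\theta$ of $(m-i)\lambda$ coordinates;
- a *flag*, consisting of the remaining coordinates.

A site, or its secret, is *active* if the flag is zero. Under $U$ this has probability
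$$\sigma_i=4R^{-i-1}2^{-(2i+1)\lambda}.$$

In a uniform array with a prescribed secret, any $H-1$ bits are independent and uniform, because each column has a further bit that absorbs its parity. Apply Carathéodory's theorem to the characters of degree at most $2k$. It gives a distribution $\mathcal P_i$ on at most $n^{2k}$ arrays of size $H\times L_i$, all with zero column sums, under which any $2k$ bits are independent and uniform.

Finally, $[y]$ denotes the array whose first row is $y$ and whose other rows are zero.

### 6.2 A nonnegative function

A *test* is a constant (true or false) or a statement that a specified bit of $\omega$ has a specified value. An active site $(i,j,a)$ with header $\theta$ and body $\beta$ runs a list $\mathcal C_{i,j}(\theta,\beta)$ of $n$ tests. The list does not depend on $a$. We define the lists by downward induction on $i$, maintaining two properties.

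- **(L1)** For fixed $(i,j,\theta)$ and each position in the list, the test in that position is determined by a fixed set of at most $\rho+1$ coordinates of $\beta$.
- **(L2)** A list of level $i$ reads only bits of levels greater than $i$. All but at most two of these bits lie in one site of level $i+1$.

The *default list* consists of two false tests followed by true tests. All lists of level $m$ are default.

For $i<m$, fix an injective encoding, as headers of level $i$, of the tuples
$$(j',\theta',j_0,P),\qquad j',j_0\in[n],\quad\theta'\text{ a header of level }i+1,\quad P\in\operatorname{supp}\mathcal P_{i+1}.$$
It exists because $2^\lambda\ge n^{2k+2}$. If $\theta$ does not encode a tuple with $j_0<j$, then $\mathcal C_{i,j}(\theta,\beta)$ is the default list.

Otherwise, (L1) lets us fix a set $I$ of exactly $2\rho+2$ body coordinates that determines the tests in positions $j_0$ and $j$ of $\mathcal C_{i+1,j'}(\theta',\cdot)$. This set depends only on $(i,j,\theta)$. Write $\beta=(a',\beta^*)$ with $a'\in\{0,1\}^\rho$, and call $\ell'=(i+1,j',a')$ the *target*.

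Let $y^*$ be the partial secret of level $i+1$ with zero flag, header $\theta'$, and body equal to $\beta^*$ on $I$. The list $\mathcal C_{i,j}(\theta,\beta)$ consists of the following tests, in a fixed order:

1. for each column specified by $y^*$ and each row, the test that this bit of $\omega_{\ell'}$ equals the corresponding bit of $P+[y^*]$;
2. the negations of the tests in positions $j_0$ and $j$ of $\mathcal C_{i+1,j'}(\theta',\beta')$, for any body $\beta'$ that equals $\beta^*$ on $I$;
3. true tests, to bring the length to $n$.

A test of the first kind is determined by $a'$ and at most one coordinate of $\beta^*$. A test of the second kind is determined by at most $\rho+1$ coordinates of $\beta^*$. So (L1) is preserved, and (L2) is immediate.

The lists have two further properties.

- **Soundness.** Suppose an active site $(i,j,a)$ passes all its tests. Then its list is not default. Since $P$ has zero column sums, the secret of the target extends $y^*$. Hence the target is active and fails its tests in positions $j_0<j$.
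- **Completeness.** Suppose $\ell'=(i+1,j',a')$ is active with header $\theta'$ and body $\beta'$, that $\omega_{\ell'}=P+[y_{\ell'}]$ with $P\in\operatorname{supp}\mathcal P_{i+1}$, and that $\ell'$ fails its tests in positions $j_0<j$. Then an active site $(i,j,a)$ with header $(j',\theta',j_0,P)$ and body $(a',\beta'|_I)$ passes all its tests.

Define
$$Z_\ell=\mathbf 1\{\ell\text{ is active}\}\cdot(\text{number of failed tests of }\ell\;-\;1),\qquad Z=\sum_{i=0}^mR^i\sum_{\ell\text{ of level }i}Z_\ell .$$
Each $Z_\ell$ is a linear combination of functions $\mathbf 1\{y_\ell=y\}\chi_T$ with $|T|\le1$.

**Lemma 7.** On every pattern, $0\le Z\le nR^{m+2}$.

*Proof.* Each level has $nR$ sites and $Z_\ell\le n$. So $Z\le2n^2R^{m+1}\le nR^{m+2}$.

The only negative value of $Z_\ell$ is $-1$, and it does not occur at level $m$. For $i<m$, let $J$ be the set of $j$ such that $Z_{(i,j,a)}=-1$ for some $a$.

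By soundness, each $j\in J$ is the position of a failed test of an active site $\ell'$ of level $i+1$, and it is not the first failed test of $\ell'$. The site $\ell'$ has exactly $(Z_{\ell'})_+$ such positions. So level $i$ has at most $R|J|\le R\sum_{\ell'}(Z_{\ell'})_+$ negative sites. Thus, in $Z$, the positive terms of level $i+1$ outweigh the negative terms of level $i$. ∎

### 6.3 The planted distribution

**Lemma 8.** There is a distribution $\mu$ on patterns with the following properties. In (c) and (d), $T$ is any set of at most $k$ bits.

- **(a)** $Z\le n$ on the support of $\mu$.
- **(b)** $\mathbb E_\mu Z-\mathbb E_UZ\ge4n\eta$.
- **(c)** $\mathbb E_\mu\chi_T=\mathbf 1\{T=\emptyset\}$. Moreover, unless $i=m$ and $T=\emptyset$, every site $\ell$ of level $i$ and every $y\in\mathbb F_2^{L_i}$ satisfy
$$\mathbb E_\mu[\mathbf 1\{y_\ell=y\}\chi_T]=2^{-L_i}\mathbf 1\{T=\emptyset\}.$$
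- **(d)** Let $S$ be a set of sites containing a site of level $i$, and let $\xi_\ell\ne0$ for all $\ell\in S$. Then
$$\Big|\mathbb E_\mu\Big[\chi_T\prod_{\ell\in S}(-1)^{\xi_\ell\cdot y_\ell}\Big]\Big|\le2R^{1-i}.$$

*Proof.* We build $\mu$ as a sum of nonnegative measures, called pieces.

**Step 1: base measures.** Let $Q_\emptyset$ be $U$ conditioned on all sites being inactive. For a site $\ell$ of level $i$ and an active secret $y$, obtain $Q_{\ell,y}$ from $Q_\emptyset$ by replacing $\omega_\ell$ with $P+[y]$, for an independent $P\sim\mathcal P_i$. Under each of these measures the arrays are independent, and
$$\text{given all the secrets, any }2k\text{ bits are independent and uniform.}\tag{3}$$

On the support of $Q_{\ell,y}$, the site $\ell$ fails some test, by soundness. Let $j_0$ be the first failed position. For $i\ge1$ we define the following random operation, called *activation*. For each other failed position $j$ and each $a$, independently redraw the array of $(i-1,j,a)$, uniformly among the arrays with the secret given by completeness. For $i=0$, activation does nothing.

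By (L2), activation does not change the outcomes of the tests of $\ell$, and every redrawn site passes all its tests. Exactly $RZ_\ell$ sites are redrawn when $i\ge1$. Hence, after activation,
$$Z=0\ \text{ if }i\ge1,\qquad Z=Z_\ell\le n\ \text{ if }i=0.\tag{4}$$

**Step 2: weights.** For each such pair $(\ell,y)$ we choose a polynomial $q_{\ell,y}$ of degree at most $k$ in the bits of levels greater than $i$, with
$$q_{\ell,y}\ge0,\qquad\|q_{\ell,y}\|_{\mathrm A}\le2^{1-L_i}.\tag{5}$$
The piece $\mu_{\ell,y}$, said to be of level $i$, is the image of the measure $q_{\ell,y}Q_{\ell,y}$ under activation.

Condition a piece of level $i$ on all secrets and on the arrays of levels at least $i$. The remaining arrays are then independent and uniform subject to their secrets. Therefore:

> $(\ast)$ In a piece of level $i$, if $|T|\le k$ and $T$ contains a bit of level less than $i$, then $\chi_T$ times any function of the secrets has integral zero.

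For the other sets $T$, activation does not change $\chi_T$. Together with (3), this gives
$$\int\chi_T\,d\mu_{\ell,y}=\hat q_{\ell,y}(T)\qquad\text{for all }|T|\le k.\tag{6}$$

We now choose the weights by downward induction. At level $m$, put $q_{\ell,y}=2^{1-L_m}$. For $i<m$, let $\nu_{\ell,y}$ be the sum of all pieces of level $i+1$, restricted to the event $\{y_\ell=y\}$, and put
$$q_{\ell,y}=2^{-L_i}-\sum_{|T|\le k}\Big(\int\chi_T\,d\nu_{\ell,y}\Big)\chi_T.\tag{7}$$
By $(\ast)$, only bits of levels greater than $i$ occur in (7).

To verify (5), consider a piece $\mu_{\ell',y'}$ that contributes to $\nu_{\ell,y}$. The pair $(\ell,y)$ determines $\ell'$, the header of $y'$, and $2\rho+2$ of the $3\rho+2$ body coordinates of $y'$. So at most $R$ pieces contribute.

In such a piece, let $\mathcal E$ be the event that activation gives $\ell$ the secret $y$. By (L2), $\mathcal E$ is determined by the arrays of a fixed set of at most four sites, one of which is $\ell'$.

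Let $\chi_{T'}$ be a monomial of $q_{\ell',y'}$. By independence and (3), $\mathbb E_{Q_{\ell',y'}}[\mathbf 1_{\mathcal E}\chi_{T'}\chi_T]$ vanishes unless $T$ lies in the union of $T'$ and those arrays. At most $(5n)^k$ sets $T$ of size at most $k$ do so. Since $L_{i+1}=L_i+\rho+\lambda$, we obtain
$$\sum_{|T|\le k}\Big|\int\chi_T\,d\nu_{\ell,y}\Big|\le R\cdot2^{1-L_{i+1}}(5n)^k\le2^{-L_i}.$$
This proves (5).

**Step 3: the distribution.** There are $nR\sigma_i2^{L_i}$ pairs $(\ell,y)$ of level $i$ with $y$ active. By (2) and (5),
$$\sum_{(\ell,y)\text{ of level }i}\|q_{\ell,y}\|_{\mathrm A}\le2nR\sigma_i\le\tfrac12R^{-i}.\tag{8}$$
Hence $q_\emptyset=1-\sum_{\ell,y}q_{\ell,y}$ is nonnegative, and $\|q_\emptyset\|_{\mathrm A}\le2$. Define
$$\mu=q_\emptyset Q_\emptyset+\sum_{\ell,y}\mu_{\ell,y}.$$
By (3) and (6), $\int\chi_T\,d\mu=\mathbf 1\{T=\emptyset\}$ for $|T|\le k$. So $\mu$ is a probability distribution, and the first claim of (c) holds. Property (a) follows from (4), since $Z=0$ when no site is active.

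**Step 4: proof of (c) and (b).** Let $y$ be active and $i<m$. The restriction of $\mu$ to $\{y_\ell=y\}$ is $\mu_{\ell,y}+\nu_{\ell,y}$, so (6) and (7) give the required identity. For $i=m$, the restriction is $\mu_{\ell,y}$, and the integral of $\chi_T$ against it is $2^{1-L_m}\mathbf 1\{T=\emptyset\}$.

We claim that, in each piece, the integral of $\mathbf 1\{y_\ell=y\}\chi_T$ is the same for all inactive $y$. For $q_\emptyset Q_\emptyset$ this follows from (3). For a piece $\mu_{\ell',y'}$ of level $i'$, we may assume by $(\ast)$ that $T$ lies in levels at least $i'$. There are two cases.

- If $i<i'$, condition on the arrays of levels at least $i'$. Then $\ell$ is either activated or has a uniform inactive secret.
- If $i\ge i'$, the integral equals $\hat q_{\ell',y'}(T)\,Q_{\ell',y'}(y_\ell=y)$ by (3). This is the same for all inactive $y$.

This proves the claim. The sum of $\mathbb E_\mu[\mathbf 1\{y_\ell=y\}\chi_T]$ over all $y$ is $\mathbf 1\{T=\emptyset\}$, so the values at active $y$ determine the common value at inactive $y$. This gives (c).

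By (c), $\mathbb E_\mu Z_\ell=\mathbb E_UZ_\ell$ at every level below $m$. At level $m$, $Z_\ell$ is the indicator that $\ell$ is active. Its mean is $2\sigma_m$ under $\mu$ and $\sigma_m$ under $U$. Thus
$$\mathbb E_\mu Z-\mathbb E_UZ=R^m\cdot nR\cdot\sigma_m=4n2^{-(2m+1)\lambda}\ge4n\eta .$$

**Step 5: proof of (d).** Let $\ell\in S$ have level $i$. By (8), the pieces of level at least $i-1$ have total mass at most $R^{1-i}$.

Consider a piece $\mu_{\ell',y'}$ of level $i'\le i-2$, and integrate out the levels below $i'$. This replaces the corresponding factor of the integrand by a function, bounded by $1$, of $\omega_{\ell'}$ and the test outcomes of $\ell'$. By (L2), that function reads at most two bits of $\omega_\ell$.

Now expand $q_{\ell',y'}$ into monomials. In each term, all factors other than $(-1)^{\xi_\ell\cdot y_\ell}$ together read at most $2k+2<H$ bits of $\omega_\ell$. Given these bits and the other arrays, $y_\ell$ is uniform among the inactive secrets. The mean of $(-1)^{\xi_\ell\cdot y_\ell}$ is then at most $\sigma_i/(1-\sigma_i)\le2\sigma_i$ in absolute value.

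The same argument applies to $q_\emptyset Q_\emptyset$. The norms of all the weights sum to at most $3$, so these pieces contribute at most $6\sigma_i\le R^{1-i}$. ∎

### 6.4 From patterns to examples

Identify the $H$ rows with the vertices of the hypercube $\{0,1\}^\kappa$. Divide them into $r$ groups of at least $k+1$ rows each. Every site has two kinds of *variables*:

- for each group, a *block*, whose value is an array on those rows;
- for each column and each edge of the hypercube, a *mask*, whose value is a bit.

Given values of the variables, form $\omega_\ell$ by stacking the $r$ blocks, and then adding each mask to the two endpoints of its edge in its column. The masks cancel in the column sums. So a secret depends only on the $r$ blocks of its site, and a single bit depends on $\kappa+1$ variables.

Let $b=R^4$. A *key* $u$ gives each variable $v$ a table $u_v$ of $b$ values. An *example* $w$ gives each variable a pointer $w_v\in[b]$. Let $W$ be the set of examples, and let $\omega(u,w)$ be the pattern formed from the values $u_v(w_v)$.

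For $\phi:W\to[-1,1]$ and a function $\Psi$ of patterns, write
$$\langle\phi,\Psi\rangle_u=\mathbb E_w[\phi(w)\Psi(\omega(u,w))],$$
where $w$ is uniform. We regard this as a random variable in a uniform key $u$. Let $p$ be the largest even integer not exceeding $R^{1/(8r)}$.

Take any character of patterns, and complement each column in which it contains more than $H/2$ bits. This writes the character as
$$\chi_T\prod_{\ell\in S}(-1)^{\xi_\ell\cdot y_\ell},\qquad\xi_\ell\ne0,$$
where $T$ has at most $H/2$ bits in every column. We call $(T,S)$ its *type*. Put $A_i=R^{i/2+3-2r}$, and note that $A_i\le R^{-3}$.

**Lemma 9.** Let $\Psi$ be a linear combination of characters of type $(T,S)$, with coefficients in $[-1,1]$. Then
$$\|\langle\phi,\Psi\rangle_u\|_p\le B(T,S):=(p/R^2)^{|T|}\prod_{\ell\in S}B_\ell .$$
Here $B_\ell=A_i$ if $\ell$ has level $i$ and contains at most $k$ bits of $T$, and $B_\ell=p^r$ otherwise.

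*Proof.* Expand the $p$-th power using independent examples $w^1,\dots,w^p$ and vectors $\xi_\ell^1,\dots,\xi_\ell^p$ for $\ell\in S$. The map $u\mapsto\omega(u,w)$ is linear over $\mathbb F_2$. So each product of $p$ characters is a character of $u$, and its mean is $1$ if it is trivial and $0$ otherwise. The $p$-th moment is therefore at most the sum, over all choices of the $\xi_\ell^t$, of the probability over $w^1,\dots,w^p$ that this character is trivial.

For a variable $v$, let $\Pi_v$ be the partition of $[p]$ according to the values $w^t_v$. There are at most $p^p$ partitions. A given partition with $c$ classes has probability at most $b^{c-p}$, and different variables have independent partitions. Triviality requires cancellation within each class of each $\Pi_v$.

*Masks.* A set of at most $H/2$ vertices of the hypercube has at least as many boundary edges as vertices (Harper, 1964). Hence $\chi_T$ depends on at least $|T|$ masks, and each of these masks occurs in all $p$ characters. For such a mask, all classes must have even size. This has probability at most $p^pb^{-p/2}=(p/R^2)^p$.

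*Blocks.* Let $\ell\in S$ have level $i$, and let $T_e\in\mathbb F_2^{L_i}$ be the indicator vector of $T$ in row $e$ of this site. For every block $v$ of $\ell$, every row $e$ of $v$ and every class $\Lambda$ of $\Pi_v$, cancellation requires
$$\sum_{t\in\Lambda}\xi^t_\ell=|\Lambda|\,T_e.\tag{9}$$
Fix the $r$ partitions, and let $c$ be the largest number of classes among them. Their joint probability is at most $b^{r(c-p)}$. The system (9) has at most $2^{L_i(p-c)}$ solutions. So these partitions contribute at most $(2^{L_i}/b^r)^{p-c}\le1$. Summing over the partitions gives a factor of at most $p^{rp}$.

If $\ell$ contains at most $k$ bits of $T$, then every block has a row with $T_e=0$. Since $\xi^t_\ell\ne0$, equation (9) excludes classes of size one, and so $c\le p/2$. The factor is then at most $p^{rp}(2^{L_i}/b^r)^{p/2}\le A_i^p$, by (2).

The conditions for different masks and sites involve disjoint sets of pointers and of summation indices. Multiplying the factors and taking the $p$-th root proves the lemma. ∎

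Let $\psi=d\mu/dU$. Its Fourier coefficient at a character $\chi$ is $\mathbb E_\mu\chi$.

**Lemma 10.** For every function $\Psi$ of patterns and every $\phi:W\to[-1,1]$,
$$\|\langle1,\Psi\rangle_u-\mathbb E_U\Psi\|_p\le3R^{-1/2}\,\mathbb E_U|\Psi|,\qquad\|\langle\phi,\psi-1\rangle_u\|_p\le3R^{6-2r-m/2}.$$

*Proof.* There are at most $R^2$ sites, so the product of $1+A_i$ over all sites is at most $1+2/R\le2$. A set $T$ meets at most $|T|$ sites, and there are at most $R^{9/8}$ bits. Hence, for every $t\ge0$,
$$\sum_{|T|=t}\sum_SB(T,S)\le2\Big(R^{9/8}\cdot\frac p{R^2}\cdot(1+p^r)\Big)^t\le2R^{-t/2}.\tag{10}$$
The types with $T=\emptyset$ and $S\neq\emptyset$ contribute at most $2/R$. So the sum of $B(T,S)$ over all nontrivial types is at most $3R^{-1/2}$. Every Fourier coefficient of $\Psi$ is at most $\mathbb E_U|\Psi|$ in absolute value. Lemma 9 and the triangle inequality give the first bound.

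For the second bound, we divide the nontrivial types into three groups.

- *Types with $|T|>k$.* The coefficients of $\psi$ are at most $1$ in absolute value. By (10), these types contribute at most $R^{-4r}$.
- *Types with $|T|\le k$ and $|S|\le1$.* By Lemma 8(c), the coefficients vanish unless $T=\emptyset$ and $S$ is one site of level $m$. By Lemma 8(d), the contribution is at most $R^2\cdot2R^{1-m}A_m=2R^{6-2r-m/2}$.
- *Types with $|T|\le k$ and $|S|\ge2$.* Choose two sites of $S$, with levels $i\ge i'$. By Lemma 8(d), the coefficient bound times their two factors is at most $2R^{1-i}A_iA_{i'}\le2R^{7-4r}$. There are at most $R^4$ choices of the pair. Summing over the rest of $S$ costs a factor of at most $2$, and so does summing over $T$. The contribution is at most $8R^{11-4r}\le8R^{5-2r-m/2}$.

Adding the three contributions completes the proof. ∎

### 6.5 Proof of Theorem 2

Since $\kappa=O(\log r)$, we can fix $r\ge4$ with $4\kappa+22\le4r\gamma$. Let $R$ be the largest power of two with $R^{4r+4\kappa+7}\le d$. For large $d$,
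$$d\le R^{4r+4\kappa+8},\qquad R^{4\kappa+22}\le d^\gamma .$$
The numbers $\eta$ and $p$ do not depend on $m$. By (2), we can choose $C$ so that $\epsilon\le\eta/8$. Choose $c>0$ so that $p\ge d^{2c}$ for large $d$. Let $N\le\exp(d^c)$ bound the number of queries.

In both cases below, we define a reference distribution $D_0$ and a random distribution $D_u$. The oracle for $D_u$ returns $\mathbb E_{D_0}\phi$ whenever this answer is legal, and the true expectation otherwise.

Fix the random seed of the algorithm and run it on the answers $\mathbb E_{D_0}\phi$. The queries and the output of this *reference run* do not depend on $u$. It suffices to show that, except with probability $\exp(-d^c)$ over $u$, all these answers are legal for $D_u$ and the output violates (1). Averaging over the seed then gives a single $u$ as required.

**Case 1: $s/\epsilon<R^3$.** Here the standard linear instance suffices. Let $K=[-1,1]^d$, $\mathcal W=[d]\times\{\pm1\}$ and $f(x,(j,z))=(1-zx_j)/2$. Let $D_0$ be uniform. For uniform $u\in\{\pm1\}^d$, let $D_u(j,z)=(1+8\epsilon zu_j)/(2d)$.

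For a fixed query, $\mathbb E_{D_u}\phi-\mathbb E_{D_0}\phi$ is a Rademacher sum with $d$ coefficients of size at most $8\epsilon/d$. By Hoeffding's inequality, its absolute value exceeds $R\epsilon/\sqrt d$ with probability at most $2e^{-R^2/128}$. In this case $R\epsilon/\sqrt d\le R^3\tau^\star\le d^\gamma\tau^\star$.

Moreover, $F_{D_u}(x)=\frac12-4\epsilon\,u^\top x/d$. A fixed output has $u^\top\hat x\le d/2$, and hence excess loss at least $2\epsilon$, except with probability $e^{-d/8}$. A union bound settles this case.

**Case 2: $s/\epsilon\ge R^3$.** Let $m$ be the largest integer in $[0,4r-12]$ with $R^{m+3}\le s/\epsilon$. Set
$$\alpha=\epsilon/\eta\le1/8,\qquad\tau_0=R^{7-2r-m/2}\le1/R .$$
Either $s/\epsilon<R^{m+4}$ or $m=4r-12$. In both situations $\min\{d,s/\epsilon\}\le R^{m+4\kappa+20}$. Therefore $\tau^\star\ge\epsilon R^{-2r-m/2-4\kappa-14}$, and
$$\alpha\tau_0\le R^{4\kappa+22}\tau^\star\le d^\gamma\tau^\star.\tag{11}$$

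*The body.* Let $h_u(w)=Z(\omega(u,w))/n$. This is a sum of functions, each depending on one secret and one bit. Each such function depends on at most $r+\kappa+1$ pointers, and this set of pointers is the same for all keys. So the functions $h_u$ and the constants lie in a space of dimension at most $R^{9/4}b^{r+\kappa+1}\le d$.

Since $|W|\ge d$, we can extend this space to a $d$-dimensional space $V\subseteq\mathbb R^W$. Write $\bar h=\mathbb E_wh(w)$ and define
$$K=\Big\{h\in V:\ 0\le h(w)\le\frac s{2\alpha}\ \text{ for all }w\in W,\quad\bar h\le\frac1{2\alpha}\Big\}.$$
This is a bounded polytope with the constant function $1/(4\alpha)$ in its interior.

Let $h_0$ be the constant function $s/(2\alpha(s+1))$. For $h\in K$, the function $h_0-(h-h_0)/s=1/(2\alpha)-h/s$ takes values in $[0,1/(2\alpha)]$, so it belongs to $K$. Thus $K$ has asymmetry at most $s$.

*The losses and distributions.* Let $\mathcal W=W\cup\{\diamond,\circ\}$, with
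$$f(h,w)=(1-h(w))_+\ \ (w\in W),\qquad f(h,\diamond)=2\alpha\bar h,\qquad f(h,\circ)=0 .$$
These losses are convex and take values in $[0,1]$.

Let $\widetilde D_u$ be the distribution on $W$ proportional to $\psi(\omega(u,w))$, or the uniform distribution if this function vanishes identically. The distribution $D_u$ gives mass $\alpha$ to $\widetilde D_u$, mass $1/2$ to $\diamond$, and the remaining mass to $\circ$. Define $D_0$ in the same way, with the uniform distribution on $W$ in place of $\widetilde D_u$. Then
$$F_{D_u}(h)=\alpha\big(\mathbb E_{\widetilde D_u}(1-h)_++\bar h\big).$$

*The good event.* Let $\hat h$ be the output of the reference run. Let $\Phi$ consist of the restrictions to $W$ of its queries, the function $(1-\hat h)_+$, and the constant $1$.

Put $\Psi=(\psi-1)Z/n$. Lemmas 7 and 8 give $\mathbb E_U\Psi\ge4\eta$ and $\mathbb E_U|\Psi|\le(\mathbb E_\mu Z+\mathbb E_UZ)/n\le2$. By Lemma 10 and Markov's inequality, except with probability $(N+3)2^{-p}\le\exp(-d^c)$,
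$$|\langle\phi,\psi-1\rangle_u|\le\tau_0/2\ \text{ for all }\phi\in\Phi,\qquad\langle1,\Psi\rangle_u\ge4\eta-12R^{-1/2}.\tag{12}$$
Assume (12) from now on.

*The answers are legal.* The normalizing constant $\langle1,\psi\rangle_u$ is within $\tau_0/2$ of $1$. So every function $\phi$ that is bounded by $1$ in absolute value on the support of $\widetilde D_u$ satisfies
$$\big|\mathbb E_{\widetilde D_u}\phi-\mathbb E_w[\phi(w)\psi(\omega(u,w))]\big|\le\tau_0/2.\tag{13}$$
By (12) and (13), $|\mathbb E_{\widetilde D_u}\phi-\mathbb E_w\phi|\le\tau_0$ for all $\phi\in\Phi$. The expectations of each query under $D_u$ and $D_0$ therefore differ by at most $\alpha\tau_0$. By (11), all the reference answers are legal.

*The output is suboptimal.* Since $(1-\hat h)_++\hat h\ge1$ pointwise and $(1-\hat h)_+\in\Phi$,
$$F_{D_u}(\hat h)\ge\alpha(1-\tau_0)\ge\alpha(1-\eta).$$

By Lemmas 7 and 8(a), $0\le h_u\le1$ on the support of $\widetilde D_u$. So (12), (13) and $\eta\ge R^{-1/4}$ give
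$$\mathbb E_{\widetilde D_u}h_u-\bar h_u\ge\langle1,\Psi\rangle_u-\tau_0/2\ge3\eta .$$
In particular, $\bar h_u\le1\le1/(2\alpha)$. By Lemma 7 and the choice of $m$, we also have $0\le h_u\le R^{m+2}\le s/(2\alpha)$. Hence $h_u\in K$, and
$$F_{D_u}(h_u)=\alpha\big(1-\mathbb E_{\widetilde D_u}h_u+\bar h_u\big)\le\alpha(1-3\eta).$$
The excess loss of $\hat h$ is therefore at least $2\alpha\eta=2\epsilon$. ∎

## 7 Conclusion

We determined the tolerance needed to minimize bounded convex losses with polynomially many statistical queries. Up to a factor $d^{\gamma}$ for any fixed $\gamma>0$, and for $\epsilon\le1/\mathrm{polylog}(d)$, it is $\epsilon/d$ on general bodies and $\max\{\epsilon/d,\epsilon^{3/2}/\sqrt d\}$ on symmetric bodies. The algorithms of Feldman, Guzmán and Vempala thus have the optimal worst-case exponents, and convex losses are polynomially harder than linear losses in this model.

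Three questions remain. Our lower bound does not cover constant $\epsilon$. We do not know whether its loss of $d^{o(1)}$ can be made polylogarithmic. Finally, Algorithm 1 uses exact centroids and optimal designs, and we have not given a polynomial-time implementation.
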